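\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calF}{\mathcal F}
\newcommand{\calN}{\mathcal N}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
\LARGE The Range of Asymptotic Normality for Extreme Learning Machines
and Regression under Non-Stationarity and Dependence
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
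\end{center}

\begin{abstract}
Steland showed that an extreme learning machine with $p$ neurons, trained on $T$ dependent
observations of a moving object, is consistent for $p=o(T)$ and asymptotically normal for
fixed $p$. We determine how far normality of the whole weight vector extends, in total
variation, when the errors are linear in the innovations. Under the assumptions of that
paper, which include $2+\delta$ moments, the sharp condition is
$p=o(T^{\delta/(2+\delta)}\log T)$ for $\delta<2$ and $p=o(\sqrt T)$ for $\delta\ge2$.
With more moments we find the distance from normality for each individual design. It is
determined up to constants by power sums of the entries of the hat matrix, and its limit is
explicit when the leverages tend to zero. In particular, for i.i.d.\ errors with non-zero
excess kurtosis and more than eight moments, no design gives normality unless
$p=o(T^{3/4})$. Suitable random Fourier features attain this bound.
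\end{abstract}

\textit{Keywords:} Asymptotic normality, Edgeworth expansion, extreme learning machine,
high-dimensional data, least squares, lower bound, total variation

\section{Introduction}

An extreme learning machine (ELM), \cite{Huang}, or random feature model, \cite{RR}, draws
its hidden weights at random and fits only the output layer. Training is therefore a linear
regression, usually with many regressors. Steland \cite{Steland} studies this regression for
an object which collects $T$ observations while moving through a random environment, so that
the errors are dependent and non-stationary. His consistency results allow $p=o(T)$ neurons,
whereas his proof of asymptotic normality, \cite[Th.~4.4]{Steland}, is for fixed $p$.

For a single linear combination of the weights this gap is easily closed, since normality
only requires the largest leverage to tend to zero, \cite{Huber}. But simultaneous confidence
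regions, and the set of neurons selected by the LASSO, depend on the joint law of all $p$
weights. The aim of this paper is to find out when that law is close to normal. Total
variation is a suitable distance here, because \cite{Steland} assumes that the innovations have
densities of bounded variation. That assumption is used there to obtain mixing. We show that
it also provides smoothing with constants which do not depend on $p$.

We give two answers. The first is the sharp growth rate of $p$ over all designs and linear
error processes admitted in \cite{Steland}. The second concerns a given design. In its
simplest form it reads as follows. Let the errors be i.i.d.\ with skewness $\kappa_3$, excess
kurtosis $\kappa_4\ne0$, more than eight moments and a density of bounded variation. Let
$(h_{st})$ be the hat matrix and put
\[
 \sigma_T^2=\frac{\kappa_3^2}{6}\sum_{s,t}h_{st}^3+\frac{\kappa_4^2}{24}\sum_{s,t}h_{st}^4 .
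\]
Then the total variation distance of the least squares estimator from normality is of exact
order $\min(1,\sigma_T)$, for all $p$, all $T$ and all designs. If $\max_th_{tt}\to0$, it
equals $2\Phi(\sigma_T/2)-1+o(1)$, where $\Phi$ is the standard normal distribution function.
The earlier bounds known to us for convex sets or total variation, which are discussed in
Section~\ref{Sec:Results}, are upper bounds and are void once $p$ reaches $\sqrt T$.

Section~\ref{Sec:Setup} sets up the problem, and Section~\ref{Sec:Model} gives the model and
the assumptions. The results are stated in Section~\ref{Sec:Results} and proved in
Section~\ref{Sec:Proofs}.

\section{Problem Setup}
\label{Sec:Setup}

At time $t$ the object records an input $z_t$ and a real response
\[
 Y_t=x_t^\top\beta+\epsilon_t,\qquad t=1,\dots,T .
\]
For an ELM, $x_t\in\R^p$ is the output of the last hidden layer, for example
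$x_{tj}=g(b_j+w_j^\top z_t)$ with random $b_j,w_j$. We condition on the hidden weights, the
inputs and the trajectory, and assume that $X=(x_1,\dots,x_T)^\top$ has rank $p$. Both $p$ and
the regressors may depend on $T$. For the least squares estimator
$\widehat\beta=(X^\top X)^{-1}X^\top Y$ we study
\[
 d_T=\TV\bigl(\widehat\beta,\ \calN(\beta,\Cov\widehat\beta)\bigr),
\]
where $\TV$ is the largest difference of probabilities over all Borel sets.

\section{Model and assumptions}
\label{Sec:Model}

\subsection{Non-stationary model}

The errors are given by
\begin{equation}\label{Model}
 \epsilon_t=\sum_{\ell=0}^L\sum_{j=0}^\infty c^{(\ell)}_{tj}\xi^{(\ell)}_{t-j},
 \qquad |c^{(\ell)}_{tj}|\le c_j,\qquad \sum_jc_j<\infty ,
\end{equation}
with independent innovations of mean zero and variance one. This contains the factor model
of \cite[Sec.~3]{Steland} with a single response and no nonlinear transformation. The
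loadings, the distances of the object to the $L$ sources and the time-varying variances are
absorbed into $c^{(\ell)}_{tj}$. The decay $c_j=O(j^{-7/2-\theta})$ required there is
replaced by summability.

We assume throughout that $\Gamma_T=\Cov(T^{-1/2}\sum_tx_t\epsilon_t)$ is invertible. Index
the innovations by $u=(\ell,i)$. Then
\begin{equation}\label{DefZ}
 Z=(T\Gamma_T)^{-1/2}\sum_{t=1}^Tx_t\epsilon_t=\sum_ua_u\xi_u,\qquad
 a_{(\ell,i)}=(T\Gamma_T)^{-1/2}\sum_{t=\max(1,i)}^Tc^{(\ell)}_{t,t-i}x_t ,
\end{equation}
and $\sum_ua_ua_u^\top=I$. Since $\widehat\beta$ is an invertible affine function of $Z$, we have
$d_T=\TV(Z,G)$ with $G\sim\calN(0,I)$. Put
\[
 h_{uv}=\ip{a_u}{a_v},\qquad h=\max_uh_{uu}\le1,\qquad S_j=\sum_{u,v}h_{uv}^j .
\]
Note that $\sum_uh_{uu}=p$. If $\epsilon_t=\xi_t$, then $(h_{uv})$ is the hat matrix
$X(X^\top X)^{-1}X^\top$.

\subsection{Assumptions on the errors}

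Let $\gamma=2+\delta>2$. Denote by $\calF(\gamma,M)$ the set of laws with mean zero, variance
one, absolute moment of order $\gamma$ at most $M$, and a density of total variation at most
$M$. We assume that
\begin{equation}\label{E1}
 \text{the law of every $\xi_u$ belongs to }\calF(\gamma,M).
\end{equation}
These are the moment and density conditions of \cite{Steland}, imposed on all innovations.
Let $m=\lceil\gamma\rceil-1$ and let $\kappa_{ju}$ be the $j$th cumulant of $\xi_u$. Define
\[
 K_j=\sum_u\kappa_{ju}a_u^{\otimes j},\qquad \Delta=\sum_{j=3}^m\|K_j\|,\qquad
 \Lambda=\sum_u\|a_u\|^\gamma\,\EE|\xi_u|^\gamma .
\]
Here $\|\cdot\|$ is the Euclidean (Frobenius) norm of a vector, matrix or tensor. The operator
norm is written $\|\cdot\|_{op}$. Thus $K_j$ is the $j$th cumulant tensor of $Z$, and
$\|K_j\|^2=\sum_{u,v}\kappa_{ju}\kappa_{jv}h_{uv}^j$. For identically distributed innovations
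this is $\kappa_j^2S_j$.

Lower bounds for a given design require non-normal innovations. For those we assume that there
are an even $k\ge4$ with $2k<\gamma$ and a constant $\kappa>0$ such that
\begin{equation}\label{E2}
 \kappa_{ku}\ge\kappa\ \text{ for all }u,\qquad\text{or}\qquad
 \kappa_{ku}\le-\kappa\ \text{ for all }u .
\end{equation}
The usual case is $k=4$. If the innovations have a common non-normal law with all moments,
some such $k$ exists. Otherwise the difference of two innovations would be normal, contrary to
Cram\'er's theorem.

\subsection{Assumptions on the regressors}

Where stated, we use the following part of the conditions of \cite{Steland}:
\begin{equation}\label{R}
 \sup_{T,t,j}|x_{tj}|<\infty,\qquad \liminf_{T\to\infty}\lambda_{\min}(\Gamma_T)>0 .
\end{equation}
By \eqref{DefZ} it implies $h=O(p/T)$. Theorems~\ref{ThBound} and~\ref{ThExact} need no such
condition. This matters for ELMs, whose Gram matrices tend to become ill-conditioned as $p$
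grows, see \cite{BGG}, where normality of linear functionals is obtained in that situation.

\section{Asymptotic results}
\label{Sec:Results}

We begin with bounds whose constants are free of the dimension. They lead to the sharp growth
rate, and then to the distance for a given design. Finally we consider two ELMs and the
penalized estimators.

\subsection{Least squares}

Define the Hermite tensors by
$\exp(\ip zy-\|z\|^2/2)=\sum_n\ip{z^{\otimes n}}{\He_n(y)}/n!$, and put
\[
 W_j=\ip{K_j}{\He_j(G)},\qquad Q=\sum_{j=3}^mW_j/j! .
\]

\begin{theorem}\label{ThBound} (Dimension-Free Bounds)\\
Suppose that \eqref{E1} holds. Then, for a constant $C$ depending only on $\gamma$ and $M$,
\begin{itemize}
\item[(i)] $d_T\le C(\Delta+\Lambda)$ and $\bigl|d_T-\frac12\EE|Q|\bigr|\le C(\Delta^2+\Lambda)$,
\item[(ii)] $d_T\le C\bigl(\sum_u\|a_u\|^4\,\EE\xi_u^4\bigr)^{1/2}$.
\end{itemize}
\end{theorem}

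For convex sets, the bound of \cite{Bentkus} gives normality under \eqref{R} if
$p=o(T^{2/7})$, see \cite{Kuchibhotla} for its use in regression. Fang and Koike \cite{FK}
reach $T^{2/5}$ up to a logarithm. Their bound is that of (ii) multiplied by $p^{1/4}$ and a
logarithm. Both results hold for general independent vectors without densities, and so are not
implied by ours. The ratio $p^2/T$ appears in \cite{Portnoy} and, for Euclidean balls, in
\cite{FK}. Closest to our setting is \cite{BG}, which bounds the relative entropy of $Z$ for
i.i.d.\ innovations satisfying a Poincar\'e inequality. That bound can tend to zero only if
$p=o(\sqrt T)$. Expansions in total variation for fixed $p$ are given in \cite{BC}.

The next result settles how far \cite[Th.~4.4]{Steland} extends in the linear model without
further assumptions.

\begin{theorem}\label{ThRate} (Sharp Growth Rate)\\
Let
\[
 p^*_T=\begin{cases}T^{\delta/(2+\delta)}\log T,&0<\delta<2,\\ \sqrt T,&\delta\ge2.\end{cases}
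\]
\begin{itemize}
\item[(i)] If \eqref{E1} and \eqref{R} hold and $p=o(p_T^*)$, then $d_T\to0$.
\item[(ii)] Let $p=p_T\le T/2$ be any sequence which is not $o(p^*_T)$. Then there are
regressors with $|x_{tj}|\le\sqrt2$ and $\|T^{-1}X^\top X-I\|_{op}\le p/T$, and one sequence
of independent errors with laws in $\calF(\gamma,M)$ for some $M$, such that
$\limsup_Td_T>0$.
\end{itemize}
\end{theorem}

A logarithmic gain under fractional moments is also known for the one-dimensional entropic
central limit theorem, \cite{BCG}.

Theorem~\ref{ThRate} describes the worst design. The following theorem treats each design
separately. Let
\[
 \sigma_T^2=\sum_{j=3}^k\frac{\|K_j\|^2}{j!}
 =\sum_{j=3}^k\frac1{j!}\sum_{u,v}\kappa_{ju}\kappa_{jv}h_{uv}^j .
\]

\begin{theorem}\label{ThExact} (Distance from Normality for a Given Design)\\
Suppose that \eqref{E1} and \eqref{E2} hold.
\begin{itemize}
\item[(i)] There are $c,C>0$, depending only on $\gamma,M,k,\kappa$, such that for all $T$,
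all $p$ and all designs
\[
 c\min(1,\sigma_T)\le d_T\le C\min(1,\sigma_T).
\]
\item[(ii)] Along every sequence of designs with $h\to0$,
\[
 d_T=2\Phi(\sigma_T/2)-1+o(1).
\]
\end{itemize}
\end{theorem}

Hence $\sigma_T\to0$ is necessary and sufficient for normality of the whole vector, just as
$h\to0$ is for normality of all linear combinations in \cite{Huber}. A limit of the shape in
(ii) was found in \cite{RaczRichey} for the different problem of comparing Wishart and
Gaussian matrices. The diagonal terms of $\sigma_T^2$ give a restriction which no choice of
features can avoid.

\begin{corollary}\label{CorBarrier}
Suppose that \eqref{E1} and \eqref{E2} hold, and that either $\epsilon_t=\xi_t$ or \eqref{R}
holds. Then, for some $c>0$ and all large $T$,
\[
 d_T\ge c\min\bigl\{1,(p^k/T^{k-1})^{1/2}\bigr\}.
\]
If $h\to0$ and $p/T^{1-1/k}\to\infty$, then $d_T\to1$.
\end{corollary}

\begin{remark}
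In \cite{Steland} a Lipschitz function may be applied to \eqref{Model}. No result in total
variation can cover that generality: clipping i.i.d.\ variables uniform on $[-2,-1]\cup[1,2]$
to $[-1,1]$ gives discrete errors and $d_T=1$. We do not treat nonlinear errors in weaker
distances.
\end{remark}

\subsection{Extreme learning machines}

Let the object move at constant speed along a line, with its position $z_t=t/T$ as input. The
distance $d_T$ is now a function of the random hidden weights.

\begin{corollary}\label{CorELM}
Let the errors be i.i.d.\ with a law in $\calF(\gamma,M)$, $\gamma>8$, and $\kappa_4\ne0$.
\begin{itemize}
\item[(i)] Let $p\le T/4$ be even and take the features $\sqrt2\cos(2\pi w_jz_t)$ and
$\sqrt2\sin(2\pi w_jz_t)$, where $w_1,\dots,w_{p/2}$ are drawn without replacement from the
integers in $(T/3,T/2)$. Then $d_T\to0$ in probability if and only if $p=o(T^{3/4})$.
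\item[(ii)] Take an intercept and the threshold neurons $\mathbf 1(z_t>b_j)$, where
$b_1,\dots,b_{p-1}$ are drawn without replacement from $z_1,\dots,z_{T-1}$. Then $d_T\to0$ in
probability if and only if $p^2=o(T)$ when $\kappa_3=0$, and if and only if $p^2\log T=o(T)$
when $\kappa_3\ne0$.
\end{itemize}
\end{corollary}

The features in (i) satisfy \eqref{R}, so that Corollary~\ref{CorBarrier} is sharp for $k=4$
within the framework of \cite{Steland}.

\begin{remark}
The moment order $8$ cannot be lowered. Take standardized $t$-distributed errors with
$\alpha\in(4,8)$ degrees of freedom, and the features in (i) with $p\sim T^\eta$,
$1-2/\alpha<\eta<3/4$. The proof of (i) gives $\sigma_T\to0$ in probability. But $\max_t|\xi_t|$
is of order $T^{1/\alpha}$. By symmetry, with probability at least $1/2$ some
$|\ip{a_t}Z|/\|a_t\|$ is at least $\sqrt{p/T}\max_t|\xi_t|$, which grows like a power of $T$.
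For $G$ these $T$ quantities are uniformly $O_\PP(\sqrt{\log T})$. Hence $\liminf d_T\ge1/2$.
\end{remark}

\subsection{Ridge regression and $\ell_s$-penalized estimation}

For non-random $\lambda\ge0$, the ridge estimator $(X^\top X+\lambda I)^{-1}X^\top X\widehat\beta$
is an invertible linear function of $\widehat\beta$. Its distance from the normal law with the
same mean and covariance is therefore exactly $d_T$, and all the upper and lower bounds above
apply to it.

An $\ell_s$-penalized estimator with non-random $\lambda$ is a function of $X^\top Y$. Its
law is thus within $d_T$ of its law under Gaussian errors with the same covariance. The same
holds for the set of neurons selected by the LASSO.

\section{Proofs}
\label{Sec:Proofs}

Splitting off a smooth component and integrating by parts is the method of \cite{BC} in fixed
dimension, and the cumulant expansion in Lemma~\ref{LemExp} goes back to \cite{Barbour}. The
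constants become free of $p$ because our splitting preserves moments and because the derivative
bounds are in Frobenius norm.

Write $A\otimes_nB$ for the contraction of two tensors over $n$ indices, so that
$\|A\otimes_nB\|\le\|A\|\|B\|$, and $\sym A$ for the symmetrization. We use three standard
facts, see \cite[Ch.~2]{NP}.
\begin{itemize}
\item[(G1)] $\EE\ip A{\nabla^nf(G)}=\EE f(G)\ip A{\He_n(G)}$ and
$\EE\ip A{\He_n(G)}^2=n!\|\sym A\|^2$. Different orders $n$ are orthogonal.
\item[(G2)] For symmetric $A,B$ of orders $i,j$,
\[
 \ip A{\He_i}\ip B{\He_j}=\sum_nn!\binom in\binom jn\ip{A\otimes_nB}{\He_{i+j-2n}} .
\]
\item[(G3)] On polynomials in $G$ of bounded degree, all $L_q$-norms, $1\le q<\infty$, are
equivalent, with constants independent of $p$.
\end{itemize}
A \emph{test function} is a smooth, compactly supported $f$ with $|f|\le1$. The supremum of
$\int f\,d\nu$ over test functions is the total variation norm of a finite signed measure $\nu$.
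Let $\varphi$ be the density proportional to $\exp(-1/(1-x^2))$ on $(-1,1)$, and
$\varphi_\rho(x)=\varphi(x/\rho)/\rho$.

\begin{lemma}\label{LemSplit}
There is $\rho=\rho(\gamma,M)\in(0,1]$ such that every density $q$ in $\calF(\gamma,M)$ can be
written as $q=(q_++q_-)/2$. Here $q_\pm$ are probability densities with the same moments as $q$
up to order $m$, and $q_+=g*\varphi_\rho$ for a probability density $g$.
\end{lemma}

\begin{proof}
Choose a version of $q$ with variation at most $M$, so that $q\le M$. Put
$e(y)=\inf_{|x-y|<\rho}q(x)$. As $q(y)-e(y)$ is at most the variation of $q$ on
$[y-\rho,y+\rho]$, we have $\int(q-e)\le2\rho M$. Also $e*\varphi_\rho\le q$. H\"older's
inequality gives
\begin{equation}\label{SmallMom}
 \int|x|^i(q-e*\varphi_\rho)\,dx\le M^{i/\gamma}(2\rho M)^{1-i/\gamma},\qquad 0\le i\le m .
\end{equation}
We look for $g=e\,(1+P\mathbf 1_{[-2,2]})$, where $P$ is a polynomial of degree at most $m$.
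The moment conditions are the linear equations
\[
 \int x^i\,\bigl[(eP\mathbf 1_{[-2,2]})*\varphi_\rho\bigr]\,dx=\int x^i(q-e*\varphi_\rho)\,dx,
 \qquad0\le i\le m .
\]
Their matrix is within $O(\rho)$ of $(\int_{-2}^2y^{i+l}q(y)\,dy)_{i,l}$. The latter is positive
definite uniformly over the class. Indeed, $q$ has mass at least $3/4$ on $[-2,2]$, and by
the Remez inequality a polynomial with unit coefficient vector exceeds a constant $c(m,M)>0$
in modulus outside a subset of $[-2,2]$ of length $1/(4M)$. By \eqref{SmallMom}, the solution
satisfies $|P|\le1$ on $[-2,2]$ for small $\rho$. Then $0\le g\le2e$ and
$q_+=g*\varphi_\rho\le2q$. Put $q_-=2q-q_+$.
\end{proof}

\begin{lemma}\label{LemCoins}
Let the index set be finite, let $\zeta_u$ be independent fair signs, and put
$U=\{u:\zeta_u=1\}$. For every integer $n\ge1$, the inequality
$\sum_{u\in U}a_ua_u^\top\succeq I/4$ fails with probability at most $C_n\sum_u\|a_u\|^{2n+2}$.
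\end{lemma}

\begin{proof}
Failure implies $\|\sum_u\zeta_ua_ua_u^\top\|_{op}>1/2$. The matrix Khintchine inequality, see
\cite{Mackey}, states that $\EE\tr(\sum_u\zeta_uA_u)^{2n}\le(2n-1)^n\tr(\sum_uA_u^2)^n$ for
symmetric $A_u$. Take $A_u=a_ua_u^\top$. A unit eigenvector $v$ of $\sum_uA_u^2$ has eigenvalue
$\sum_u\|a_u\|^2\ip{a_u}v^2$, and the weights $\ip{a_u}v^2$ sum to one. Jensen's inequality,
summed over an eigenbasis, gives $\tr(\sum_uA_u^2)^n\le\sum_u\|a_u\|^{2n+2}$. Now apply Markov's
inequality.
\end{proof}

\begin{lemma}\label{LemSmooth}
Let $\eta_u$ be finitely many i.i.d.\ variables which are standard normal or have density
$\varphi$. Let $\sum_uv_uv_u^\top\succeq\theta I$, $\theta>0$, and $\|v_u\|^2\le h$. Then for
every test function $f$, every $y\in\R^p$ and every tensor $A$ of order $n$,
\[
 \Bigl|\EE\Bigl\langle A,\nabla^nf\Bigl(y+\sum_uv_u\eta_u\Bigr)\Bigr\rangle\Bigr|
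 \le(C_0^n+C_n\sqrt h)\sqrt{n!}\,\|\sym A\|,
\]
where $C_0$ depends only on $\theta$, and $C_n$ only on $\theta$ and $n$.
\end{lemma}

\begin{proof}
We may assume that $A$ is symmetric. Let $V$ have columns $v_u$, and put $F(\eta)=f(y+V\eta)$
and $B=V^\top(VV^\top)^{-1}$. Then $VB=I$ and $\|B\|_{op}\le\theta^{-1/2}$, and the rows $b_u$ of
$B$ have norm at most $\sqrt h/\theta$. The quantity to be bounded is
$\ip{\tilde A}{\EE\nabla^nF}$ with $\tilde A=B^{\otimes n}A$, and
$\|\tilde A\|\le\theta^{-n/2}\|A\|$.

Let $\psi_i$ be the $i$th derivative of the density of $\eta_u$ divided by that density. For
$i\ge1$, $\psi_i(\eta_u)$ has mean zero and finite variance. Integration by parts gives
$\EE\partial^\alpha F=\pm\EE[F\prod_u\psi_{\alpha_u}(\eta_u)]$ for each multi-index $\alpha$.
Products belonging to multi-indices with different supports are orthogonal, and at most $2^n$
multi-indices of order $n$ share a support. Bessel's inequality therefore yields
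$\|\EE\nabla^nF\|\le C_n$. It also shows that the entries of $\EE\nabla^nF$ with $n$ distinct
indices have squared sum at most $n!\,(\EE\psi_1^2)^n$. These entries produce the term $C_0^n$.

The entries of $\tilde A$ with a repeated index have squared sum at most
\[
 \binom n2\theta^{-(n-2)}\sum_u\|A\otimes_2b_u^{\otimes2}\|^2
 \le C_nh\sum_u\|A\otimes_1b_u\|^2\le C_nh\|A\|^2 .
\]
They produce the term $C_n\sqrt h$.
\end{proof}

For a linear combination $R=\sum_{j=3}^mw_jW_j$ define the Wick powers $R^{\diamond0}=1$ and
\[
 R^{\diamond i}=\sum_{j_1,\dots,j_i}w_{j_1}\cdots w_{j_i}
 \ip{K_{j_1}\otimes\dots\otimes K_{j_i}}{\He_{j_1+\dots+j_i}(G)} .
\]

\begin{lemma}\label{LemExp}
Let the index set be finite and $h\le1/8$. Let the $\xi_u$ be independent and standardized,
with finite moments of order $\gamma>2$. Suppose that $\sum_{u\in U}a_ua_u^\top\succeq I/4$ and
that, for $u\in U$, the law of $\xi_u$ is a convolution with $\varphi_\rho$, $\rho\le1$. Then for
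every integer $r\ge1$ and every test function $f$,
\begin{equation}\label{Expansion}
 \Bigl|\EE f(Z)-\EE f(G)\sum_{i=0}^{r-1}\frac{Q^{\diamond i}}{i!}\Bigr|
 \le C_r(1+\Delta)^{r-1}\Lambda+\frac{C_0^r+C_r\sqrt h}{(r-1)!}\max_{3\le j\le m}\|W_j\|_{L_{2r}}^r .
\end{equation}
Here $C_0$ depends only on $\rho,\gamma$, and $C_r$ only on $\rho,\gamma,r$. The maximum is zero
if $m=2$.
\end{lemma}

\begin{proof}
Let $G=\sum_ua_uG_u$ with standard normal $G_u$, independent of each other and of $Z$. Put
\[
 Z_\tau=\tau Z+\sqrt{1-\tau^2}\,G,\qquad
 D_\tau=\sum_{j=3}^m\frac{\tau^j}{j!}\ip{K_j}{\nabla^j},\qquad0\le\tau\le1 .
\]
After conditioning on the remaining variables, Lemma~\ref{LemSmooth} applies with
$\theta=\rho^2/32$ to $Z_\tau$ and to each $Z_\tau-\tau a_u\xi_u$. For $\tau\ge1/2$ use the
convolution factors with indices in $U\setminus\{u\}$, and for $\tau<1/2$ use the normal variables.

Let $g=\ip A{\nabla^nf}$ and write $D_\tau'$ for the derivative in $\tau$. We claim that
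\begin{equation}\label{ODE}
 \Bigl|\frac d{d\tau}\EE g(Z_\tau)-\EE D'_\tau g(Z_\tau)\Bigr|\le C_n\|A\|\Lambda,\qquad0<\tau<1 .
\end{equation}
With $\partial_u=\ip{a_u}\nabla$, Gaussian integration by parts gives
\[
 \frac d{d\tau}\EE g(Z_\tau)=\sum_u\bigl[\EE\,\xi_u\partial_ug(Z_\tau)-\tau\,\EE\,\partial_u^2g(Z_\tau)\bigr].
\]
Fix $u$ and put $\phi(x)=\EE\,\partial_ug(Z_\tau-\tau a_u\xi_u+\tau xa_u)$. By
Lemma~\ref{LemSmooth}, $|\phi^{(i)}|\le C_n\|A\|\|a_u\|^{i+1}$ for $i\le m$. Since
$0<\gamma-m\le1$,
\[
 |\phi^{(m-1)}(x)-\phi^{(m-1)}(0)|\le C_n\|A\|\|a_u\|^m\min(1,\|a_u\||x|)
 \le C_n\|A\|\|a_u\|^\gamma|x|^{\gamma-m}.
\]
By the recursion between moments and cumulants, the functional
\[
 \phi\mapsto\EE\,\xi_u\phi(\xi_u)-\sum_{j=2}^m\frac{\kappa_{ju}}{(j-1)!}\EE\phi^{(j-1)}(\xi_u)
\]
vanishes on polynomials of degree at most $m-1$. So we may subtract from $\phi$ its Taylor
polynomial of that degree. For $i\le m-1$, the $i$th derivative of the remainder is bounded by
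$C_n\|A\|\|a_u\|^\gamma|x|^{\gamma-1-i}$. As
$|\kappa_{ju}|\,\EE|\xi_u|^{\gamma-j}\le C\EE|\xi_u|^\gamma$, the functional is at most
$C_n\|A\|\|a_u\|^\gamma\EE|\xi_u|^\gamma$ in modulus. Now
$\EE\phi^{(j-1)}(\xi_u)=\tau^{j-1}\EE\,\partial_u^jg(Z_\tau)$. The term $j=2$ cancels
$\tau\EE\,\partial_u^2g(Z_\tau)$, and summing over $u$ proves \eqref{ODE}.

Next consider
\[
 \Psi(\tau)=\sum_{i=0}^{r-1}\frac1{i!}\EE\bigl[(D_1-D_\tau)^if(Z_\tau)\bigr].
\]
By (G1), the left-hand side of \eqref{Expansion} is $|\Psi(1)-\Psi(0)|$. The operators commute,
so that by \eqref{ODE} the derivative telescopes:
\[
 \Bigl|\Psi'(\tau)-\frac1{(r-1)!}\EE\bigl[D'_\tau(D_1-D_\tau)^{r-1}f(Z_\tau)\bigr]\Bigr|
 \le C_r(1+\Delta)^{r-1}\Lambda .
\]
The expectation is a combination, with coefficients in $[0,1]$, of at most $m^r$ terms
$\EE\ip A{\nabla^nf(Z_\tau)}$, where $A=K_{j_1}\otimes\dots\otimes K_{j_r}$ and $n\le mr$. By
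(G2), $\ip A{\He_n(G)}$ is the component of highest order of $W_{j_1}\cdots W_{j_r}$. Hence
\[
 \sqrt{n!}\,\|\sym A\|\le\|W_{j_1}\cdots W_{j_r}\|_{L_2}\le\max_j\|W_j\|_{L_{2r}}^r ,
\]
and Lemma~\ref{LemSmooth} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{ThBound}}
\label{Sec:ProofBound}

We first show that \eqref{Expansion} holds under \eqref{E1} alone, with $M$ in place of $\rho$
in the constants. Let the index set be finite. The left-hand side is at most
$C_r(1+\Delta)^{r-1}$, whatever law is substituted for that of $Z$. This settles the case
$h>1/8$, where $\Lambda\ge8^{-\gamma/2}$.

For $h\le1/8$, generate $\xi_u$ by drawing a fair sign $\zeta_u$ and then sampling from the
corresponding density $q_\pm$ of Lemma~\ref{LemSplit}. Given the signs, the innovations are
independent and standardized, $K_3,\dots,K_m$ are unchanged, and $\Lambda$ is at most doubled.
By Lemma~\ref{LemCoins} with $2n+2\ge\gamma$, Lemma~\ref{LemExp} applies conditionally, except
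on an event of probability at most $C\Lambda$. On that event use the trivial bound.

For a countable index set, apply the result to the standardized partial sums of \eqref{DefZ}.
For fixed $p$ and $f$, both sides of \eqref{Expansion} converge.

By (G3), $\|W_j\|_{L_{2r}}\le C_r\|K_j\|$. So $r=1$ gives the first bound in (i), and $r=2$ gives
the second if $\Delta\le1$. For $\Delta>1$ the second bound is trivial.

For (ii), let $\Lambda_4=\sum_u\|a_u\|^4\EE\xi_u^4$. We may assume $\Lambda_4\le1/64$, so that
$h\le1/8$. Condition on the same signs, and use Lemma~\ref{LemCoins} with $n=1$ and
Lemma~\ref{LemExp} with exponent $4$ and $r=1$. The third cumulants may now depend on the signs.
However, the matrix with columns $a_u$ has operator norm one, and the squared third cumulant of a
standardized variable is at most its fourth moment. Thus, conditionally,
$\|K_3\|^2\le\sum_u\kappa_{3u}^2\|a_u\|^4\le2\Lambda_4$. This gives
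$d_T\le C(\sqrt{\Lambda_4}+\Lambda_4)$, and countable sums are handled as before. \qed

\subsection{Proof of Theorem~\ref{ThExact}}

Note that $m\ge2k$. As $k$ is even, \eqref{E2} gives $\kappa^2S_k\le\|K_k\|^2$. Since
$|h_{uv}|\le h$, it follows that
\begin{equation}\label{Higher}
 \|K_j\|^2\le Ch^{j-k}\|K_k\|^2\quad(k<j\le m),\qquad \Lambda\le Ch^{\gamma/2-k}\|K_k\|^2 .
\end{equation}
We also need that partial contractions are small: for $3\le i,j\le m$ and $1\le n\le\min(i,j)$,
\begin{equation}\label{Contr}
 \|K_i\otimes_nK_j\|\le C\sqrt h\,\max(\|K_i\|,\|K_j\|)\qquad\text{unless }n=i=j .
\end{equation}
To see this, let $A_l$ be the matrix with columns $a_u^{\otimes l}$. For a tensor $B$ of order
$l\ge1$,
\[
 \sum_u\ip B{a_u^{\otimes l}}^2\le h^{l-1}\sum_u\|B\otimes_1a_u\|^2=h^{l-1}\|B\|^2,
\]
so that $\|A_l\|_{op}\le h^{(l-1)/2}$. If, say, $n<i$, then $K_i$ acts on tensors of order $n$ as
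the matrix $A_{i-n}\diag(\kappa_{iu})A_n^\top$. Its operator norm is at most
$Ch^{(i-2)/2}\le C\sqrt h$, which proves \eqref{Contr}.

We begin with (ii). Passing to subsequences, we may assume $\sigma_T\to\sigma\in[0,\infty]$.

\medskip
\emph{Case $\sigma<\infty$.} By \eqref{Higher}, $\Delta$ is bounded, $\Lambda\to0$ and
$\Var Q\to\sigma^2$. For $R=\sum_jw_jW_j$ with fixed coefficients we claim that
\begin{equation}\label{Rec}
 R\cdot R^{\diamond i}=R^{\diamond(i+1)}+i\,\Var(R)\,R^{\diamond(i-1)}+o(1)\quad\text{in }L_2 .
\end{equation}
Apply (G2) to $K_j$ and $\sym(K_{j_1}\otimes\dots\otimes K_{j_i})$, which has order
$N=\sum_lj_l$. The terms $n=0$ add up to $R^{\diamond(i+1)}$. For $n\ge1$, the contraction is,
up to symmetrization, an average over the $\binom Nn$ sets of $n$ indices of the tensor product.
By \eqref{Contr}, such a set contributes $O(\sqrt h)$ unless it consists exactly of the indices
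of one factor with $j_l=j$. Each of these exceptional sets has coefficient
$j!\binom Nj/\binom Nj=j!$, and so replaces that factor by $j!\|K_j\|^2=\Var W_j$. Summing gives
\eqref{Rec}.

Define polynomials by $P_0=1$, $P_1(x;v)=x$ and $P_{i+1}=xP_i-ivP_{i-1}$. These are the Hermite
polynomials for variance $v$. By induction, \eqref{Rec}, H\"older's inequality and (G3) give
$R^{\diamond i}-P_i(R;\Var R)\to0$ in $L_2$. Since $\EE R^{\diamond i}=0$ for $i\ge1$, every moment
of $R$ differs by $o(1)$ from that of $\calN(0,\Var R)$. Consequently $Q$ converges in law to
$Q_\infty\sim\calN(0,\sigma^2)$, and $\limsup\|W_j\|_{L_{2r}}\le C\sqrt r$ with $C$ independent
of $r$. Now \eqref{Expansion}, in the form obtained in Section~\ref{Sec:ProofBound}, yields
\[
 \limsup_{T\to\infty}\Bigl|2d_T-\EE\Bigl|\sum_{i=1}^{r-1}\frac{P_i(Q_\infty;\sigma^2)}{i!}\Bigr|\Bigr|
 \le\frac{(C\sqrt r)^r}{(r-1)!},
\]
again with $C$ independent of $r$. Let $r\to\infty$. The right-hand side tends to zero, and the
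series converges in $L_2$ to $\exp(Q_\infty-\sigma^2/2)-1$. Hence
\[
 d_T\to\tfrac12\EE\bigl|e^{Q_\infty-\sigma^2/2}-1\bigr|
 =\TV\bigl(\calN(\sigma,1),\calN(0,1)\bigr)=2\Phi(\sigma/2)-1 .
\]

\emph{Case $\sigma=\infty$.} Choose $j\in\{3,\dots,k\}$ maximizing $b=\|K_j\|^{1/j}$. Then
$b\to\infty$, and $\|K_i\|\le Cb^i$ for $3\le i\le2k$ by \eqref{Higher}. By the moment-cumulant
formula, $\EE\,\He_n(Z)$ is the sum, over all partitions of its $n$ indices into blocks $B$ of
size at least three, of $\bigotimes_BK_{|B|}$. In particular its norm is at most $Cb^n$ for
$n\le2k$.

Let $w(y)=\ip{K_j}{\He_j(y)}$. In $\EE w(Z)$ the partition with one block gives $b^{2j}$, and
every other partition gives $O(\sqrt h\,b^{2j})$ by \eqref{Contr}. Next expand $\EE w(Z)^2$ by
(G2). The terms with $n\ge1$ are $O(b^{4j-2})$. The term $n=0$ is
$\ip{K_j\otimes K_j}{\EE\,\He_{2j}(Z)}$. The partition into the two halves gives $b^{4j}$. In any
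other partition, one copy of $K_j$ and one block form a partial contraction, which gives
$O(\sqrt h\,b^{4j})$. Thus $w(Z)/b^{2j}\to1$ in $L_2$. On the other hand,
$\EE w(G)^2=j!\,b^{2j}$, so that $w(G)/b^{2j}\to0$. Therefore $d_T\to1$, which proves (ii).

\medskip
For (i), \eqref{Higher} gives $\Delta\le C\sigma_T$ and $\Lambda\le C\sigma_T^2$. The upper bound
follows from Theorem~\ref{ThBound}~(i). By (G3), $\EE|Q|\ge c\|Q\|_{L_2}\ge c\sigma_T$, so that
the same theorem gives the lower bound if $\sigma_T\le\sigma_0$, for a small constant $\sigma_0$.

If the lower bound failed for $\sigma_T\ge\sigma_0$, there would be a sequence of models
satisfying \eqref{E1} and \eqref{E2} with $\sigma_T\ge\sigma_0$ and $d_T\to0$. Let $v$ be the
direction of a longest $a_u$. Then $\ip vZ$ tends to $\calN(0,1)$, and its moment of order
$\gamma$ is bounded by Rosenthal's inequality. So its $k$th cumulant
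$\sum_u\kappa_{ku}\ip v{a_u}^k$ tends to zero. That cumulant has modulus at least
$\kappa h^{k/2}$. Hence $h\to0$, and (ii) contradicts $d_T\to0$. \qed

\subsection{Proof of Theorem~\ref{ThRate}}

\emph{Assertion (i).} For $\delta\ge2$, Theorem~\ref{ThBound}~(ii) gives
$d_T\le C\sqrt{ph}=O(p/\sqrt T)$. Let $\delta<2$. Then
\[
 p\le T^{\delta/\gamma+o(1)},\qquad h\le T^{-2/\gamma+o(1)},\qquad
 \sum_u\|a_u\|^\gamma\le ph^{\delta/2}=o\bigl((\log T)^{\gamma/2}\bigr).
\]
Fix a small $\vartheta>0$. Below, $O(\vartheta)$ in an exponent has a constant depending only on
$\gamma$. Omit the indices with $a_u=0$ and put $y_u=T^{-\vartheta}/\|a_u\|$ and $y=\min_uy_u$.
Then
\[
 y\ge T^{1/\gamma-O(\vartheta)},\qquad \sum_uy_u^{-\gamma}\le T^{O(\vartheta)},\qquad
 \sqrt p\,y^{-\delta}\le T^{-\delta/(2\gamma)+O(\vartheta)} .
\]
Let $N=\{u:|\xi_u|>y_u\}$, so that $\EE|N|\le T^{O(\vartheta)}$. Write $Z=Z'+J$ with
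$J=\sum_{u\in N}a_u\xi_u$.

Condition on $N$ and $(\xi_u)_{u\in N}$. The other innovations remain independent, with means
$O(y_u^{1-\gamma})$, variances $1+O(y^{-\delta})$ and fourth moments $O(y_u^{4-\gamma})$. After
standardization their laws lie in $\calF(\gamma,M')$ for a fixed $M'$. The conditional mean
$\mu$ and covariance matrix $\Sigma$ of $Z'$ satisfy
\[
 \|\mu\|^2\le Cy^{-\delta}\sum_uy_u^{-\gamma}=o(1),\qquad
 \|\Sigma-I\|\le|N|h+C\sqrt p\,y^{-\delta}=o_\PP(1).
\]
Hence $\TV(\calN(\mu,\Sigma),G)=o_\PP(1)$ by Pinsker's inequality. Moreover,
\[
 \sum_u\|a_u\|^4y_u^{4-\gamma}=T^{-\vartheta(4-\gamma)}\sum_u\|a_u\|^\gamma\to0 .
\]
By Theorem~\ref{ThBound}~(ii), the conditional law of $Z'$ is therefore within $o_\PP(1)$ of
$\calN(0,I)$. Thus $\TV(Z,G+J)\to0$, with $G$ independent of $J$.

It remains to remove $J$. The probability that some $\|a_u\xi_u\|^2$ exceeds $\vartheta\log T$ is
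at most $M(\vartheta\log T)^{-\gamma/2}\sum_u\|a_u\|^\gamma=o(1)$, so we may delete such terms
from $J$. What is left is a sum of independent vectors which are non-zero with probabilities
$\pi_u\le My_u^{-\gamma}$. Let $\lambda=\sum_u\pi_u\le T^{O(\vartheta)}$. Coupling each
Bernoulli$(\pi_u)$ indicator with a Poisson$(\pi_u)$ variable, as in \cite{LeCam}, costs at most
$\sum_u\pi_u^2\le My^{-\gamma}\lambda=o(1)$. It turns $J$ into the sum of a Poisson$(\lambda)$
number of i.i.d.\ vectors $V_i$ with
\[
 \|V_i\|^2\le\vartheta\log T,\qquad \lambda\,\EE V_1V_1^\top\preceq My^{-\delta}I .
\]
By the triangle inequality, $\TV(G+J,G)\le\lambda\,\TV(G+V_1,G)$. Bounding total variation by the
$\chi^2$-divergence gives
\[
 4\,\TV(G+V_1,G)^2\le\EE e^{\ip{V_1}{V_2}}-1\le T^\vartheta\,\EE|\ip{V_1}{V_2}|
 \le T^\vartheta\|\EE V_1V_1^\top\| .
\]
So $\TV(G+J,G)^2\le M\lambda T^\vartheta\sqrt p\,y^{-\delta}\to0$ if $\vartheta$ is small.

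\medskip
\emph{Assertion (ii).} Let $O$ be the $p\times p$ discrete cosine matrix, scaled so that
$O^\top O=pI$. Its entries are bounded by $\sqrt2$. Divide the time points into $p$ cells of
sizes $n_i\in\{\lfloor T/p\rfloor,\lceil T/p\rceil\}$, and let $x_t$ be the $i$th row of $O$ on
cell $i$. Then $X^\top X=O^\top\diag(n_i)O$ has the stated property. For independent standardized
errors, $d_T$ is the distance of the vector of standardized cell sums from $G$.

If $\delta\ge2$, take centered exponential errors. Then $\kappa_3=2$, $\kappa_4=6$ and
$S_3=\sum_i1/n_i\ge p^2/T$, so that Theorem~\ref{ThExact}~(i) applies.

If $\delta<2$, choose large $T_1<T_2<\cdots$ with $T_n\ge2T_{n-1}$ along which $p\ge cp_T^*$. For
$T=T_n$ let $y=3\sqrt{2(T/p)\log p}$. Then $y\to\infty$ and $y^\gamma\le CT$. For
$T_{n-1}<t\le T_n$, with $T_0=0$, put
\[
 \epsilon_t=\sqrt{1-y^{-\delta}}\,G_t+yB_t .
\]
Here all variables are independent, $G_t$ is standard normal, and $B_t=\pm1$ with probability
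$y^{-\gamma}/2$ each and $B_t=0$ otherwise. These laws lie in $\calF(\gamma,M)$ for a fixed $M$.
With probability bounded away from zero, $B_t\ne0$ for some $t\in(T/2,T]$. Condition on the
first such $t$ and on $B_t$. The rest of its cell sum is symmetric, so that with probability at
least $1/2$ the standardized cell sum has modulus at least $y/\sqrt{n_i}\ge3\sqrt{\log p}$. The
probability that some coordinate of $G$ is that large tends to zero. \qed

\subsection{Proof of Corollary~\ref{CorBarrier} and Corollary~\ref{CorELM}}

If $\epsilon_t=\xi_t$, Jensen's inequality gives $S_k\ge\sum_th_{tt}^k\ge p^k/T^{k-1}$. Under
\eqref{R}, \eqref{DefZ} shows that
\[
 \sum_\ell\sum_{i\le-T}\|a_{(\ell,i)}\|^2\le\frac{Cp}T\sum_{i\le-T}\Bigl(\sum_{t=1}^Tc_{t-i}\Bigr)^2
 \le Cp\Bigl(\sum_{j>T}c_j\Bigr)^2=o(p).
\]
So the other $2(L+1)T$ values $h_{uu}$ sum to at least $p/2$, and $S_k\ge cp^k/T^{k-1}$. As
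$\sigma_T^2\ge cS_k$, Corollary~\ref{CorBarrier} follows from Theorem~\ref{ThExact}.

In Corollary~\ref{CorELM}, Theorem~\ref{ThExact} reduces the claims to deciding when
$\kappa_3^2S_3+\kappa_4^2S_4\to0$ in probability.

For (i), necessity is Corollary~\ref{CorBarrier}. With $\Omega=\{\pm w_j\}$ we have
$h_{st}=T^{-1}\sum_{\omega\in\Omega}e^{2\pi\mathrm i\omega(s-t)/T}$, and therefore
\[
 S_j=T^{2-j}\,\#\{(\omega_1,\dots,\omega_j)\in\Omega^j:\omega_1+\dots+\omega_j\equiv0\bmod T\}.
\]
All residues of $\Omega$ lie in $(T/3,2T/3)$, so that $S_3=0$. A quadruple in which some $w_j$
occurs exactly once sums to zero with probability $O(1/T)$, and there are $O(p^2)$ other
quadruples. Hence $\EE S_4=O(p^4/T^3+p^2/T^2)$.

For (ii), the features span the step functions on $p$ cells. The cell sizes $n_1,\dots,n_p$ form
a uniform random composition of $T$, and $S_j=\sum_in_i^{2-j}$. We may assume $p\ge2$. With
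$\varrho=(p-1)/(T-1)$, counting compositions gives
\[
 \PP(n_1=l)=\binom{T-l-1}{p-2}\Big/\binom{T-1}{p-1}\le\varrho,\qquad
 \PP(n_1=l,n_2=l')\le\varrho^2\quad(p\ge3),
\]
with equality in the first bound for $l=1$. So $\EE S_4\le2p\varrho$ and
$\EE S_3\le p\varrho(1+\log T)$, which proves sufficiency.

If $p^2\ge cT$ along a subsequence, the number of cells of size one has mean $p\varrho$ and
second moment at most $p\varrho+(p\varrho)^2$. Thus $S_4\ge1$ with probability bounded away from
zero. Finally, suppose that $p^2=o(T)$ but $p^2\log T\ge cT$ along a subsequence. Then
$\PP(n_1=l)\sim\varrho$ uniformly for $l\le T^{1/4}$. The variable
$\sum_in_i^{-1}\mathbf 1(n_i\le T^{1/4})\le S_3$ has mean $\mu\sim p\varrho(\log T)/4$, which is
bounded away from zero, and second moment at most $(1+o(1))\mu^2+2p\varrho$. By Chebyshev's
inequality, $S_3$ does not tend to zero in probability. \qed

\end{document}
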